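\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\tbf}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\RF}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\GPK}{\mathcal{K}^{(L)}_{\mathrm{Eq}}}
\newcommand{\NTK}{\Theta^{(L)}_{\mathrm{Eq}}}

\title{An Elementary Proof of the Eigenvalue Bounds\\ for Residual Convolutional Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitely wide convolutional ResNets are described by a Gaussian process kernel and a neural tangent kernel. The main spectral theorem of Barzilai, Geifman, Galun and Basri bounds the eigenvalues of both kernels, from above and below, by powers of the frequency. We give a short proof that uses only estimates for binomial coefficients and positivity of power series. The proof (1) recovers all the stated exponents at every depth, through a stronger upper bound, and (2) determines exactly which eigenvalues are zero and must therefore be excluded from the lower bound. It also avoids an estimate on individual Taylor coefficients that is used in the original argument and fails in general.
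\end{abstract}

\section{Introduction}

In the kernel regime, gradient descent learns each eigenfunction of a network's kernel at a speed proportional to its eigenvalue \citep{jacot}. The decay of the eigenvalues thus measures how strongly an architecture prefers low frequencies.

\citet{barzilai} studied this decay for the Gaussian process kernel (ResCGPK) and the neural tangent kernel (ResCNTK) of a convolutional ResNet. For inputs with $d$ pixels and $C_0$ channels, the eigenvalues are indexed by frequency vectors $\kk\in\N^d$. Their Theorem~5.1 asserts that
\begin{equation}\label{eq:target}
c_1\prod_{i\in\RF,\,k_i>0}k_i^{-(C_0+2\nu_a-3)}\;\le\;\lambda_\kk\;\le\;
c_2\prod_{i\in\RF,\,k_i>0}k_i^{-(C_0+2\nu_b-3)} .
\end{equation}
Here $\RF$ is the receptive field, $\nu_a=\frac52$ and $\nu_b=1+\frac{s}{2d}$, where throughout this paper
\[
s=3 \text{ for ResCGPK},\qquad s=1\text{ for ResCNTK}.
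\]
We prove this theorem directly from the layer recursion. Our contributions are the following.
\begin{enumerate}
\item A proof of the lower bound that keeps a single term of the Taylor series of the last nonlinearity.
\item A proof of the upper bound, in a stronger form, from the inequality $\arccos u\le\pi\sqrt{1-u}$. It needs no asymptotic expansion of a deep kernel or of its coefficients.
\item The exact range of validity of \eqref{eq:target}. Some eigenvalues can vanish, even for $\kk$ supported in $\RF$, and no positive lower bound holds for those. We list them and prove \eqref{eq:target} for all the others.
\end{enumerate}
The whole proof, consisting of three lemmas and a short summation, is in Appendix~\ref{app:proof}.

\section{Related Work}

The only earlier argument for \eqref{eq:target} that we know is that of \citet{barzilai}. It follows \citet{geifman}, who treated networks without skip connections. It bounds each Taylor coefficient of the kernel from below using multivariate Bell polynomials. For the upper bound it identifies the kernel's diagonal restriction with a fully connected residual kernel, expands that kernel at an endpoint \citep{bietti,belfer}, applies singularity analysis \citep{flajolet}, and passes back to individual multivariate coefficients. Theorems of \citet{geifman} then convert coefficient bounds to eigenvalue bounds. We use none of these results. Appendix~\ref{app:fail} shows that the coefficient upper bound in that argument is false in general, although the eigenvalue bound drawn from it is true.

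We do keep two ideas from these papers: comparing the kernel with a product kernel, and setting all its variables equal. The formula for eigenvalues in terms of Taylor coefficients is also known; see \citet{azevedo} for one sphere and \citet{geifman} for products of spheres. \citet{murray} applied it to fully connected networks. Positivity of the coefficients of compositional kernels is central to \citet{daniely}, and \citet{liang} read these kernels as probability generating functions.

That regularity at the diagonal controls eigenvalue decay is a classical principle. See \citet{jordao} for H\"older kernels on a sphere and \citet{bietti} for ReLU kernels. For non-overlapping patches and no skip connections, \citet{cagnetta} organized the spectrum by the receptive fields of hidden units and derived its asymptotics. Our description of the zero eigenvalues and our stronger upper bound have analogues in their results.

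\section{Preliminaries}

Inputs $\x=(\x_1,\dots,\x_d)$ are uniformly distributed on the multi-sphere $(\Sphere^{p-1})^d$, where $p=C_0\ge2$. Pixel indices are cyclic, and $\N$ includes zero. For $\n\in\N^d$ and $\gamma>0$ we write
\[
|\n|=\sum_i n_i,\qquad \tbf^\n=\prod_i t_i^{n_i},\qquad \n^{-\gamma}=\prod_{i:\,n_i>0}n_i^{-\gamma}.
\]
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$, $d$ and the architecture. For power series with nonnegative coefficients, $F\succeq G$ means that $F-cG$ has nonnegative coefficients for some $c>0$. This relation is transitive and respects sums and products. It is applied to vectors entrywise, as are scalar functions.

\subsection{Convolutional ResNet}

We use the network of \citet{barzilai}, with depth $L\ge1$, odd filter size $q$, balancing parameter $\alpha>0$ and $C$ hidden channels. The layers $f^{(0)}$ and $g^{(1)}$ are independent convolutions of $\x$ with filters of size one, scaled by $p^{-1/2}$. With $\sigma$ the ReLU and $*$ multi-channel cyclic convolution,
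\[
f^{(l)}=f^{(l-1)}+\alpha\sqrt{\tfrac{c_v}{qC}}\;\mathbf V^{(l)}*\sigma(g^{(l)}),\qquad
g^{(l+1)}=\sqrt{\tfrac{c_w}{qC}}\;\mathbf W^{(l+1)}*f^{(l)} .
\]
The equivariant head outputs $C^{-1/2}\mathbf W^{\mathrm{Eq}}f^{(L)}_{:,1}$. All weights start as independent standard Gaussians, and all but those of $f^{(0)}$ are trained. As $C\to\infty$, the covariance of the outputs at $\x$ and $\z$ gives the ResCGPK $\GPK$, and the inner product of their parameter gradients gives the ResCNTK $\NTK$. We take the standard values $c_v=2$, $c_w=1$, and return to other values in Section~\ref{sec:ext}.

The ReLU enters through the arc-cosine kernels of \citet{cho},
\begin{equation}\label{eq:kappa}
\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad
\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0
=\frac1\pi+\frac u2+\frac1\pi\sum_{m\ge0}\binom{2m}{m}\frac{4^{-m}\,u^{2m+2}}{(2m+1)(2m+2)} .
\end{equation}
Both have nonnegative Taylor coefficients that sum to one. Since $4^{-m}\binom{2m}m\asymp (m+1)^{-1/2}$, the coefficient of $u^n$ in $\kappa_1$ is $\asymp(n+1)^{-5/2}$ when $n$ is even or $n=1$.

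\subsection{Multi-dot Product Kernels}

We need one classical fact about the sphere, the Funk--Hecke formula combined with Rodrigues' formula \citep[Chapter~2]{atkinson}. Under the uniform probability measure on $\Sphere^{p-1}$, the kernel $\langle x,z\rangle^n$ acts on spherical harmonics of degree $k$ as multiplication by
\begin{equation}\label{eq:funk}
\mu_k(n)=\frac{\Gamma(\frac p2)}{2^k\sqrt\pi\,\Gamma(k+\frac{p-1}2)}
\int_{-1}^1\Big(\frac{d^k}{du^k}u^n\Big)(1-u^2)^{k+\frac{p-3}2}\,du .
\end{equation}
Put $t_i=\langle\x_i,\z_i\rangle$ and consider a kernel $\sum_\n b_\n\tbf^\n$ with nonnegative summable coefficients. Termwise integration shows that products of spherical harmonics of degrees $k_1,\dots,k_d$ are its eigenfunctions, with eigenvalue
\begin{equation}\label{eq:eig}
\lambda_\kk=\sum_{\n\in\N^d} b_\n\prod_{i=1}^d\mu_{k_i}(n_i).
\end{equation}

\section{Kernel Derivations}

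Let $A$ be the $d\times d$ averaging matrix, $(Ay)_j=\frac1q\sum_{|r|\le(q-1)/2}y_{j+r}$. Attach to each layer the vectors $\Sigma$ and $T$ whose $j$th entries are the covariance and the tangent kernel of one channel at pixel $j$. The standard infinite-width rules \citep{arora,yang} are as follows.
\begin{itemize}
\item A trained convolution with scale $\sqrt{c/(qC)}$ maps $(\Sigma,T)$ to $(cA\Sigma,\;cA(\Sigma+T))$.
\item A ReLU on a layer of variance $v$ maps $(\Sigma,T)$ to $(\frac v2\kappa_1(\Sigma/v),\;\frac12\kappa_0(\Sigma/v)\odot T)$.
\item At a skip connection the pairs of the two branches add.
\end{itemize}
The initial pairs are $(\tbf/p,\zero)$ for $f^{(0)}$ and $(\tbf/p,\tbf/p)$ for $g^{(1)}$. Hence $f^{(l)}$ and $g^{(l+1)}$ have variance $v_l=(1+\alpha^2)^l/p$. Write $v_l(G^{(l)},H^{(l)})$ for the pair of $f^{(l)}$ and $v_lS^{(l+1)}$ for the covariance of $g^{(l+1)}$, and let $\beta=\alpha^2/(1+\alpha^2)$. Then $G^{(0)}=S^{(1)}=\tbf$, $H^{(0)}=\zero$, and for $l\ge1$,
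\begin{equation}\label{eq:rec}
\begin{aligned}
G^{(l)}&=(1-\beta)G^{(l-1)}+\beta A\,\kappa_1(S^{(l)}),\qquad\qquad S^{(l+1)}=AG^{(l)},\\
H^{(l)}&=(1-\beta)H^{(l-1)}+\beta A\big[\kappa_1(S^{(l)})+\kappa_0(S^{(l)})\odot(S^{(l)}+AH^{(l-1)})\big].
\end{aligned}
\end{equation}
The two kernels are
\[
\GPK=v_L\,G_1^{(L)},\qquad \NTK=v_L\big(G_1^{(L)}+H_1^{(L)}\big).
\]
Unrolled, these are the formulas in Theorems~A.1 and~4.2 of \citet{barzilai}, restricted to the multi-sphere. By induction, every entry in \eqref{eq:rec} is a power series in $\tbf$ with nonnegative summable coefficients, whose sum is one for $G^{(l)}$ and $S^{(l)}$. Thus \eqref{eq:eig} applies to both kernels.

\section{Spectral Decomposition}

\subsection{Asymptotic Bounds}

The output reads the last ReLU layer at the set $\D$ of positions within distance $(q-1)/2$ of pixel~$1$. The unit at position $j$ sees the set $\RF_j$ of pixels within distance $(L-1)(q-1)$ of $j$. The receptive field is $\RF=\bigcup_{j\in\D}\RF_j$.

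\begin{definition}
A multi-index is \emph{admissible} if its support lies in $\RF_j$ for some $j\in\D$. When $L=1$ we also require that it have no odd entry greater than one.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\lambda_\kk$ be the eigenvalues of $\GPK$ (with $s=3$) or of $\NTK$ (with $s=1$). If $\kk$ is not admissible, then $\lambda_\kk=0$. If $\kk$ is admissible, then
\[
\kk^{-(p+2)}\;\lesssim\;\lambda_\kk\;\lesssim\;(1+\|\kk\|_\infty)^{-s}\,\kk^{-(p-1)}\;\le\;\kk^{-(p-1+s/d)} .
\]
\end{theorem}

Since $C_0+2\nu_a-3=p+2$ and $C_0+2\nu_b-3=p-1+s/d$, this gives the upper bound of \eqref{eq:target} for every $\kk$, and the lower bound for every nonzero eigenvalue. If $L\ge2$ and $2(L-1)(q-1)+1\ge d$, then all $\kk$ are admissible and \eqref{eq:target} holds without exception. In general the restriction is necessary, because no nonlinearity follows the last convolution. For example, when $q=3$, $L=2$ and $d\ge7$, pixels $-2$ and $4$ belong to $\RF$ but to no common $\RF_j$. A frequency involving both has eigenvalue zero.

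The proof rests on the size of the factors in \eqref{eq:eig}. The factor $\mu_k(n)$ is at most of order $k^{1-p}$, reaches that order for $n\asymp k^2$, and is small for $n\ll k^2$. So the lower bound requires only the coefficients with $n_i\asymp k_i^2$, and the upper bound requires only the total mass of the coefficients of high degree.

\subsection{Extension to Other Heads and Parameters}\label{sec:ext}

The other two heads of \citet{barzilai} are handled as in \citet{geifman}. The trace kernel averages the equivariant kernel over simultaneous shifts of $\x$ and $\z$, so its eigenvalues are the averages of $\lambda_\kk$ over shifts of $\kk$. Our bounds are shift invariant, and so they hold for it whenever some shift of $\kk$ is admissible. The global average pooling kernel acts as the trace kernel on shift invariant functions, and as zero on their orthogonal complement.

Other values of $c_v,c_w>0$ only replace $\beta$ in \eqref{eq:rec} by numbers $\beta_l\in(0,1)$, which does not affect the proof. The proof also allows $\beta=1$, the network without skip connections.\footnote{The simplified ResCGPK formula in Theorem~4.1 of \citet{barzilai} differs from their Theorem~A.1: for $l\ge2$ it has $A^2\kappa_1(G^{(l-1)})$ in place of $A\kappa_1(AG^{(l-1)})$. Our proof covers that kernel too. For $L\ge2$, take $S^{(l)}=G^{(l-1)}$, give $\D$ radius $q-1$ and $\RF_j$ radius $(2L-3)(q-1)/2$, and replace $2L-2$ by $2L-3$ in the proof of Lemma~\ref{lem:coef}.}

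\section{Conclusion}

The eigenvalue bounds for residual convolutional kernels follow from two simple properties of their power series. The series dominates a product of one-pixel series, and its tail is controlled by a square-root modulus of continuity at $\tbf=\one$. Neither property depends on the skip connections, which explains why the exponents are the same without them. We have not tracked how the constants depend on depth.

\appendix
\section*{Appendix}

Throughout, $b_\n$ denotes the Taylor coefficients of the kernel under consideration.

\section{Spectral Decomposition}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We insert the three lemmas below into \eqref{eq:eig}. By Lemma~\ref{lem:mono}, all its terms are nonnegative and only $\n\in\kk+2\N^d$ contribute. If $\kk$ is not admissible, then no such $\n$ is admissible, and Lemma~\ref{lem:coef} gives $\lambda_\kk=0$.

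\emph{Lower bound.} Let $\kk$ be admissible. Keep the terms with $k_i^2\le n_i\le 2k_i^2$ and $n_i\equiv k_i\pmod 2$ for all $i$. These $\n$ are admissible, since $n_i=k_i$ when $k_i\le1$ and parities are preserved. Each $k_i>0$ leaves at least $k_i^2/2$ choices of $n_i$. By Lemmas~\ref{lem:mono} and~\ref{lem:coef},
\[
\lambda_\kk\gtrsim\prod_{k_i>0}k_i^{2}\cdot k_i^{-5}\cdot k_i^{1-p}=\kk^{-(p+2)} .
\]

\emph{Upper bound.} We may assume $\kk\ne\zero$. Apply Lemma~\ref{lem:mono} in each coordinate, retaining the minimum only for a largest $k_i$. Then Lemma~\ref{lem:tail} with $N=\|\kk\|_\infty^2$ gives
\[
\lambda_\kk\lesssim\kk^{-(p-1)}\sum_\n b_\n\min\big(1,|\n|/N\big)^2\lesssim\kk^{-(p-1)}\,\|\kk\|_\infty^{-s}.
\]
The last inequality of the theorem follows from $\prod_{k_i>0}k_i\le(1+\|\kk\|_\infty)^d$.
\end{proof}

\begin{lemma}\label{lem:mono}
The numbers $\mu_k(n)$ are nonnegative, vanish unless $n-k\in2\N$, and satisfy $\mu_0(n)\le\mu_0(0)=1$. For $k\ge1$ and $n-k\in2\N$,
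\[
\mu_k(n)\lesssim k^{1-p}\min(1,n/k^2)^2,\qquad\text{and}\qquad
\mu_k(n)\gtrsim k^{1-p}\ \text{ if }k^2\le n\le2k^2 .
\]
\end{lemma}

\begin{proof}
The claim for $k=0$ holds because $\mu_0(n)$ is the mean of $\langle x,z\rangle^n$. The integral in \eqref{eq:funk} vanishes unless $n-k=2a$ with $a\in\N$. In that case it is the beta integral $\frac{n!}{(2a)!}B(a+\frac12,k+\frac{p-1}2)$. Put $m=(n+k)/2$ and use $\Gamma(a+\frac12)=\sqrt\pi\,(2a)!/(4^aa!)$ to get
\[
\mu_k(n)=\frac{\Gamma(\frac p2)\,m!}{\Gamma(m+\frac p2)}\;w_k,\qquad\text{where } w_j=2^{-n}\binom{n}{(n+j)/2}.
\]
Let $k\ge1$ and let $r\in\{0,1\}$ be the parity of $n$. As $n/2\le m\le n$, Stirling's formula shows that the fraction is $\asymp n^{1-p/2}$ and that the central term satisfies $w_r\asymp n^{-1/2}$. For $j=r,r+2,\dots,k-2$ we have
\[
\frac{w_{j+2}}{w_j}=1-x_j,\qquad x_j=\frac{2(j+1)}{n+j+2}\in[0,1].
\]
The denominators lie in $[n,2n]$ and the numerators sum to $(k^2-r)/2$. With $y=k^2/n$, the inequalities $1-\sum x_j\le\prod(1-x_j)\le e^{-\sum x_j}$ give $1-y/2\le w_k/w_r\lesssim e^{-y/4}$. Moreover,
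\[
\mu_k(n)\asymp n^{(1-p)/2}\,\frac{w_k}{w_r}=k^{1-p}\,y^{(p-1)/2}\,\frac{w_k}{w_r}.
\]
The upper bound follows from $y^{(p-1)/2}e^{-y/4}\lesssim\min(1,1/y)^2$. The lower bound is the case $\frac12\le y\le1$, where $w_k/w_r\ge\frac12$.
\end{proof}

\begin{lemma}\label{lem:coef}
For both kernels, $b_\n\gtrsim\n^{-5/2}$ if $\n$ is admissible, and $b_\n=0$ otherwise.
\end{lemma}

\begin{proof}
Fix $j\in\D$. By \eqref{eq:rec}, $\NTK\succeq\GPK\succeq\kappa_1(S^{(L)}_j)$. If $L=1$, then $S^{(L)}_j=t_j$ and \eqref{eq:kappa} gives the lower bound. Let $L\ge2$. Since $\kappa_1(u)\succeq u$, we have $S^{(l+1)}\succeq A^2\kappa_1(S^{(l)})\succeq A^2S^{(l)}$, and so
\begin{equation}\label{eq:S}
S^{(L)}_j\succeq\big(A^{2L-2}\kappa_1(\tbf)\big)_j\succeq\sum_{i\in\RF_j}\kappa_1(t_i).
\end{equation}
Every even power occurs in $\kappa_1$. Keeping only the power $2|\RF_j|$, we obtain
\[
\kappa_1(S^{(L)}_j)\succeq\Big(\sum_{i\in\RF_j}\kappa_1(t_i)\Big)^{2|\RF_j|}\succeq\prod_{i\in\RF_j}\kappa_1(t_i)^2 .
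\]
The lower bound follows, because $\kappa_1(u)^2\succeq(1+u)\kappa_1(u)\succeq\sum_{n\ge0}(n+1)^{-5/2}u^n$.

For the second claim, any path in \eqref{eq:rec} from $\tbf$ to $S^{(L)}$, $AH^{(L-1)}$, $G^{(L-1)}$ or $H^{(L-1)}$ passes through at most $2L-2$ factors $A$. The $j$th entries of these vectors therefore involve only the variables in $\RF_j$. By \eqref{eq:rec} with $l=L$, each kernel is a sum over $j\in\D$ of series in those variables. When $L=1$, the summands are multiples of $t_j$, $\kappa_1(t_j)$ and $t_j\kappa_0(t_j)$, which contain no odd power above the first.
\end{proof}

\begin{lemma}\label{lem:tail}
For both kernels and all $N\ge1$, $\ \sum_\n b_\n\min(1,|\n|/N)^2\lesssim N^{-s/2}$.
\end{lemma}

\begin{proof}
Set $\tbf=u\one$ with $u\in[0,1]$. The matrix $A$ fixes constant vectors, so all vectors in \eqref{eq:rec} are constant. In particular $G^{(l)}=S^{(l+1)}=\gamma_l\one$, where
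\[
\gamma_0=u,\qquad \gamma_l=(1-\beta)\gamma_{l-1}+\beta\kappa_1(\gamma_{l-1}).
\]
From $\kappa_1(1)=1$ and $0\le\kappa_1'\le1$ we get $u\le\gamma_l\le\kappa_1(\gamma_l)\le1$. Hence also
\[
0\le1-\kappa_0(\gamma_l)\le\frac{\arccos u}{\pi}\le\sqrt{1-u}.
\]
So each of $\gamma_l$, $\kappa_0(\gamma_l)$, $\kappa_1(\gamma_l)$ is within $\sqrt{1-u}$ of $1$. Any fixed polynomial $\varphi(u)$ in these quantities therefore satisfies $|\varphi(1)-\varphi(u)|\lesssim\sqrt{1-u}$. If in addition $\varphi(u)=\sum_\n c_\n u^{|\n|}$ with $c_\n\ge0$, then the standard truncation inequality $\min(1,x)\le2(1-e^{-x})$ gives
\begin{equation}\label{eq:trunc}
\sum_\n c_\n\min(1,|\n|/N)\le2\big(\varphi(1)-\varphi(e^{-1/N})\big)\lesssim N^{-1/2}.
\end{equation}

For ResCNTK take $\varphi(u)=\NTK(u\one)$, which is such a polynomial by \eqref{eq:rec}. Here $c_\n=b_\n$, and \eqref{eq:trunc} implies the claim. For ResCGPK take
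\[
\varphi(u)=u\,\frac{d}{du}\GPK(u\one)=v_L\,u\prod_{l=0}^{L-1}\big(1-\beta+\beta\kappa_0(\gamma_l)\big).
\]
Here $c_\n=|\n|\,b_\n$, the expansion extending to $u=1$ by monotone convergence. Divide \eqref{eq:trunc} by $N$ and use $\min(1,x)^2\le x\min(1,x)$.
\end{proof}

\section{Discussion of Pointwise Coefficient Bounds}\label{app:fail}

This section is not used in the proof. It explains why Lemma~\ref{lem:tail} bounds a sum of coefficients. The original argument rests on the estimate
\begin{equation}\label{eq:false}
b_\n\lesssim\n^{-1-3/(2d)}
\end{equation}
for ResCGPK \citep[last lemma of Appendix~C]{barzilai}. We show that \eqref{eq:false} fails whenever $d\ge2$, $L\ge2$ and $\RF_1$ contains all pixels.

The series $S=S_1^{(L)}$ is the probability generating function of a random vector in $\N^d$. Its mean $\mathbf a$ has positive entries by \eqref{eq:S}, and they sum to $\gamma_{L-1}'(1)=1$. Fix $0<\delta<\frac12\min_i a_i$. Let $U$ be the set of $\n$ with $\|\n-m\mathbf a\|_\infty\le\delta M$ for some $m\in[M,2M]$. For large $M$, the weak law of large numbers shows that the coefficients of $S^m$ have mass at least $\frac12$ in $U$, for every integer $m\in[M,2M]$. Since $\GPK\succeq\kappa_1(S)$, summing over even $m$ gives
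\[
\sum_{\n\in U}b_\n\gtrsim M\cdot M^{-5/2}=M^{-3/2}.
\]
On the other hand, $U$ is covered by $O(1/\delta)$ cubes of side $4\delta M$. It thus has $O(\delta^{d-1}M^d)$ elements, all with entries $\gtrsim M$. So \eqref{eq:false} would bound the same sum by $O(\delta^{d-1}M^{-3/2})$. The implied constants do not depend on $\delta$, and a small $\delta$ gives a contradiction.

\end{document}
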